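# Vector Field Guided Path Following under Sensor Errors: Stopping and Reversal at High Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** The singularity-free guiding vector field steers a robot along a possibly self-intersecting path by updating a virtual coordinate from position measurements. Its known robustness properties bound the distance to the path, but do not say whether the robot keeps going around it. We study this question for a velocity-controlled robot on a smooth regular closed planar path, when the converging term has a large gain $k$. The smallest measurement error that can stop forward progress is of order $k^{-1/2}$. The smallest that can drive the robot backward forever is of order $k^{-1/(r+2)}$, where $r$, assumed finite, is the highest order of vanishing of the curvature. In each case one zero-mean periodic signal works for all initial states. White noise of intensity of order $k^{-2}$ produces an explicit drift, which can also reverse the robot. The $k^{-1/2}$ law holds near the path for every smooth field that combines a propagation term with an exponentially converging term and waits everywhere for a delayed robot. By giving up waiting at finitely many points, we obtain a singularity-free field that no bounded error can stop.

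## I. Introduction

A path following algorithm has two tasks: bringing a robot to a curve and keeping it moving along that curve. Vector field guided algorithms assign these tasks to a converging term and a propagation term [3], [4]. In the plane, such a field has singular points whenever the path is closed. Yao, Garcia de Marina and Cao [1] removed them by treating the path parameter as a virtual coordinate. Their construction has since been extended to higher dimensions [2], uncertain mechanical systems [5], independent control of the physical speed [6] and differentially flat systems [7]. Updating a path parameter by feedback is also central to maneuvering control [8].

The discussion in [1] presents this feedback as an advantage over trajectory tracking under noisy measurements, and gives two arguments. First, the path-following error is locally input-to-state stable (see also [2], [9]). Second, the robot moves forward whenever the propagation term dominates. With gain $k$, the second argument covers errors of size $O(1/k)$. Beyond that range, neither argument tells us whether the robot completes its laps. We therefore ask: *can a small sensor error stop the robot, or send it the wrong way around, while it stays close to the path?* We know of no earlier treatment of this question.

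The tools we use come from other areas. Asymptotic phase is standard for oscillators [10]. Motion proportional to an enclosed area appears in dissipative geometric phases [11] and in nonholonomic steering [12]. Noise-induced drift along an attracting manifold is studied in [13], and drift caused by stochastic area in [14]. What is new here are the margins for path following, the obstruction caused by closedness of the path, and a design that avoids it.

**Contributions**: We consider a single-integrator robot on a smooth regular closed planar path.

1. For the field of [1] at large gain, we extend the guarantee of progress from errors of order $k^{-1}$ to errors of order $k^{-1/2}$, and show that this order is optimal. For equal gains we find the constant within a factor $\sqrt2$.
2. We determine the order of the reversal margin when the curvature has only zeros of finite order.
3. We compute the high-gain drift caused by white noise. It vanishes exactly when the gain matrix is proportional to the inverse noise covariance.
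4. We show that, within a broad class of fields with any number of virtual coordinates, waiting everywhere forces the $k^{-1/2}$ law. Waiting at all but finitely many points is compatible with an infinite margin.

Section II derives an exact equation for the virtual coordinate, and Section III states the problem. Section IV contains the main results and Section V gives examples. Section VI presents the new field, and Section VII concludes.

## II. Motivation

For $u,v\in\mathbb R^2$ write $u\wedge v=u_1v_2-u_2v_1$, and let $E$ be the rotation by $90^\circ$. Every $2\times2$ matrix $M$ satisfies
$$Mu\wedge v+u\wedge Mv=(\operatorname{tr}M)\,u\wedge v. \tag{1}$$
Positive constants $c,C$, and those implied by $O(\cdot)$, do not depend on the gain $k$, the sensor error or the initial state. "Eventually" means after a finite time that may depend on the solution.

The desired path is a smooth $L$-periodic map $f:\mathbb R\to\mathbb R^2$ with $f'\neq0$. It may intersect itself. With position $x\in\mathbb R^2$, virtual coordinate $w\in\mathbb R$ and path-following error $e=x-f(w)$, the field of [1] is
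$$\chi_k(x,w)=\begin{bmatrix}f'(w)\\1\end{bmatrix}+k\begin{bmatrix}-Ke\\ f'(w)\cdot Ke\end{bmatrix}. \tag{2}$$
Here $K$ is a fixed symmetric positive definite matrix; in [1], $kK=\operatorname{diag}(k_1,k_2)$. After rescaling time, a large $k$ also describes slow travel at a fixed convergence rate.

The robot perceives its position as $x+d(t)$, where the sensor error $d$ is measurable with finite supremum norm $\|d\|$. Its motion is
$$(\dot x,\dot w)=\chi_k(x+d(t),w). \tag{3}$$
Differential relations are understood to hold almost everywhere.

**Proposition 1 (Phase Equation).** *Let $G=I+f'f'^\top$, $A=GK$ and $Z=f'/(1+|f'|^2)$. For the field (2), system (3) is equivalent to*
$$\dot e=-kA(w)(e+d),\qquad \dot w=1-Z(w)\cdot\dot e. \tag{4}$$
*Solutions exist for all $t\ge0$. There is a constant $C_0$ such that, if $\varepsilon>0$ and $\|d\|\le\varepsilon$, then eventually*
$$|e|\le C_0\varepsilon,\qquad |\dot e|\le C_0k\varepsilon. \tag{5}$$

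*Proof.* With $u=kK(e+d)$ we have $\dot x=f'-u$ and $\dot w=1+f'\cdot u$. Hence $\dot e=-Gu$, and $G^{-1}f'=Z$ gives (4).

Let $|y|_K^2=y\cdot Ky$, and let $a$ be the least eigenvalue of $K$. Since $y\cdot KAy\ge|Ky|^2\ge a|y|_K^2$,
$$\dot y=-kA(w)y+v\quad\Longrightarrow\quad \tfrac{d}{dt}|y|_K\le-ak|y|_K+|v|_K. \tag{6}$$
Taking $y=e$ and $v=-kAd$ bounds $e$, hence also $\dot e$ and $\dot w$, and yields (5). ∎

Thus the robot always ends up near the path. If $Z$ were constant, (4) would also make $w-t$ bounded. But $Z$ turns with the path, so an error that traces small loops can shift $w$ a little on every loop.

## III. Problem Formulation

To see whether this effect is peculiar to (2), consider any field $\chi_k=\tau+k\iota$ on the space of states $p=(x,w)\in\mathbb R^2\times\mathbb R^l$, with $l\ge0$. The propagation term $\tau$ and the converging term $\iota$ are smooth and independent of $k$. The motion is again (3).

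**Assumption 1.** There is a lifted path $\Gamma(\theta)=(f(\theta),g(\theta))$ with $\Gamma'=\tau(\Gamma)$ and $\iota(\Gamma)=0$. For some $\ell\in\mathbb R^l$, possibly zero, $\Gamma(\theta+L)=\Gamma(\theta)+(0,\ell)$. Both terms are invariant under this translation, and $\Gamma$ embeds $\mathbb R/L\mathbb Z$ in the quotient by it.

**Assumption 2.** Along $\Gamma$, zero is a simple eigenvalue of $D\iota$, and all other eigenvalues have negative real parts.

Let $\rho(p)$ be the distance from $p$ to the lifted path.

**Lemma 1 (Asymptotic Phase).** *Under Assumptions 1 and 2, a tube around the lifted path carries a $C^2$ function $\Theta$, defined modulo $L$, with $\Theta(\Gamma(\theta))=\theta$ and $\nabla\Theta\cdot\iota=0$. For large $k$, a solution of $\dot q=\chi_k(q)+v(t)$ satisfies, while it remains in the tube,*
$$\rho(q(t))\le C\big(\rho(q(0))\exp(-ckt)+\|v\|/k\big). \tag{7}$$

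*Proof.* We use the following theorem of Fenichel [15]. Suppose a compact manifold consists of equilibria of a smooth field, and all normal eigenvalues have negative real parts. Then nearby solutions converge to points of the manifold at a uniform exponential rate, and the limit is a $C^2$ function of the initial point.

Apply this to $\iota$ in the quotient, and call the limit $\Gamma(\Theta(p))$. Let $\varphi_t$ be the flow of $\iota$, and put
$$y_t(p)=\varphi_t(p)-\Gamma(\Theta(p)),\qquad U=\int_0^T|y_t|^2\,dt.$$
For a large fixed $T$, the function $U$ is comparable to $\rho^2$, and $\nabla U\cdot\iota=|y_T|^2-|y_0|^2\le-cU$. Both $y_t$ and $(Dy_t)\tau$ vanish on the lifted path. Therefore $|\nabla U|\le C\sqrt U$ and $|\nabla U\cdot\tau|\le CU$. This gives $\dot U\le-(ck-C)U+C\|v\|\sqrt U$, and (7) follows. ∎

Along solutions we lift $\Theta$ continuously to $\mathbb R$, so that it measures progress. Define
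$$Z(\theta)=\nabla_x\Theta(\Gamma(\theta)),\qquad W=Z\wedge Z'.$$
If the robot is pushed from $f$ back to $f-\delta f'$, its phase drops by $\delta\,Z\cdot f'+O(\delta^2)$. We say that the field **waits** at $\theta$ if $Z(\theta)\cdot f'(\theta)>0$. It then accepts part of a delay instead of making the robot catch up.

Differentiating $\nabla\Theta\cdot\iota=0$ shows that $\nabla\Theta(\Gamma)$ is the left null vector of $D\iota$ whose product with $\Gamma'$ is $1$. This gives $Z$ in three basic cases, all of which satisfy the assumptions.

- For (2), $Z=f'/(1+|f'|^2)$, as in Proposition 1. This field waits everywhere, and $W=(f'\wedge f'')/(1+|f'|^2)^2$.
- For the planar field $E\nabla\phi-k\phi\nabla\phi$ of [3], on a regular closed level curve, $Z=f'/|f'|^2$. It also waits everywhere.
- For the trajectory tracker $\dot x=f'(w)-ke$, $\dot w=1$, we have $Z=0$.

For (2), define the **stopping margin** and the **reversal margin** by
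$$\varepsilon_{\rm stop}(k)=\inf\{\|d\|:\ w(t)\not\to+\infty\text{ for some solution of (3)}\},$$
$$\varepsilon_{\rm rev}(k)=\inf\{\|d\|:\ w\text{ is unbounded below for some solution of (3)}\}.$$

**Problem 1.** Determine these margins for large $k$, and the effect of white noise on progress. Decide whether another field that waits can do better.

## IV. Progress under Sensor Errors

We first treat general fields. We then turn to (2), and study stopping, reversal and white noise in that order. A *rotating error* is a signal $d(t)=\varepsilon(\cos\Omega t,\sin\Omega t)$.

### A. An Obstruction for Fields That Wait

**Lemma 2 (Area Formula).** *Suppose $\dot\theta=u-Z(\theta)\cdot\dot e$, with $u$ scalar. Put*
$$\Psi(\theta,e)=\theta+Z\cdot e+\tfrac12(Z\cdot e)(Z'\cdot e).$$
*Then*
$$\dot\Psi=u\,(1+Z'\cdot e)+\tfrac12W\,e\wedge\dot e+Q\,\dot\theta, \tag{8}$$
*where $Q=\tfrac12\partial_\theta[(Z\cdot e)(Z'\cdot e)]$ is a quadratic form in $e$ with periodic coefficients.*

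*Proof.* The derivative of $\theta+Z\cdot e$ is
$$u+(Z'\cdot e)\dot\theta=u(1+Z'\cdot e)-(Z'\cdot e)(Z\cdot\dot e).$$
Add the derivative of the last term of $\Psi$, and use $(Z\cdot e)(Z'\cdot\dot e)-(Z'\cdot e)(Z\cdot\dot e)=W\,e\wedge\dot e$. ∎

**Theorem 1 (Fields That Wait Can Be Stopped).** *Let Assumptions 1 and 2 hold, let $k$ be large, and consider solutions of (3) that start on the lifted path.*

1. *If $\|d\|\le ck^{-1/2}$, then $\rho\le C\|d\|$ and $\dot\Theta\ge1/2$.*
2. *If $W\not\equiv0$, there is a rotating error of amplitude $O(k^{-1/2})$ under which $\rho=O(k^{-1/2})$ and $\Theta$ is bounded above.*
3. *If the field waits at every point of the path, then $W\not\equiv0$.*

*Proof.* Let $q=p+(d,0)$ be the perceived state, and let $\varepsilon=\|d\|$.

1) We have $\dot p=\chi_k(p)+O(k\varepsilon)$. By (7), $\rho(p)\le C\varepsilon$, so $p$ and $q$ stay in the tube when $\varepsilon$ is small. Since $\nabla\Theta(q)\cdot\iota(q)=0$,
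$$\dot\Theta=\nabla\Theta(p)\cdot\tau(q)+k\big(\nabla\Theta(p)-\nabla\Theta(q)\big)\cdot\iota(q)=1+O(\varepsilon+k\varepsilon^2).$$

2) Choose $\theta_0$ with $W(\theta_0)\ne0$. For $\nu\in(0,1]$, take the rotating error with
$$\Omega=-\nu k\operatorname{sign}W(\theta_0),\qquad \nu k\varepsilon^2|W(\theta_0)|=4.$$
The bound $\rho(p)\le C\varepsilon$ holds as before. The perceived state obeys $\dot q=\chi_k(q)+(\dot d,0)$, so (7) gives $\rho(q)\le C\nu\varepsilon$ eventually. Thus $\theta=\Theta(q)$ satisfies $\dot\theta=u+Z(\theta)\cdot\dot d$, where
$$u=1+O\big(\rho(q)(1+|\dot d|)\big)=1+O(\nu).$$
Apply Lemma 2 with $e=-d$. As $e\wedge\dot e=\Omega\varepsilon^2$,
$$\dot\Psi=1-2W(\theta)/W(\theta_0)+O(\nu+\varepsilon),$$
with constants independent of $\nu$.

Fix $\nu$ small and then take $k$ large. There is an interval $J$ around $\theta_0$, independent of $k$, such that $\dot\Psi<0$ whenever $\theta\in J+L\mathbb Z$. Since $\Psi-\theta=O(\varepsilon)$, eventually $\theta$ cannot cross any of these intervals forward. Finally, $\Theta(p)-\theta=O(\varepsilon)$.

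3) Waiting implies $Z\neq0$ everywhere. If $W\equiv0$, then $Z/|Z|$ is a constant vector $n$. Hence $(n\cdot f)'>0$ everywhere, which contradicts periodicity. ∎

### B. The Stopping Margin

For the field (2), an error that disrupts one solution disrupts all of them.

**Lemma 3 (Independence of the Initial State).** *For (2), there are $\varepsilon_0,k_0>0$ with the following property. If $\|d\|\le\varepsilon_0$ and $k\ge k_0$, then $w_1-w_2$ is bounded for any two solutions of (3) with this error.*

*Proof.* Start at a time after which both solutions satisfy (5) with $\varepsilon=\varepsilon_0$. The function $\psi=w+Z\cdot e$ obeys
$$\dot\psi=1+(Z'\cdot e)\big(1+kf'\cdot K(e+d)\big). \tag{9}$$
Put $u=\psi_1-\psi_2$ and $v=|e_1-e_2|_K$. For small $\varepsilon_0$ we have $|w_1-w_2|\le C(|u|+v)$. Subtracting the equations of the two solutions and using (6) gives
$$|\dot u|\le\delta k(|u|+v),\qquad \dot v\le-akv+\delta k(|u|+v),$$
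where $\delta=C(\varepsilon_0+1/k_0)$. Arrange that $4\delta\le a$. While $u>0$,
$$\tfrac{d}{dt}(u-v)\ge k(a-4\delta)v-2\delta k(u-v)\ge-2\delta k(u-v).$$
Hence the inequality $u>v$, once true, remains true.

Adding a multiple $jL$ to $w_1$ produces another solution, and for large $j$ it satisfies $u>v$ initially. So $\psi_1-\psi_2$ is bounded below. Exchanging the solutions bounds it above, and $\psi_i-w_i$ is bounded. ∎

Write $\mu=1+|f'|^2$ and
$$\gamma(w)=\frac{f'\wedge f''}{2\mu(\mu+1)}.$$

**Theorem 2 (Stopping Margin).** *For (2) and large $k$,*
$$ck^{-1/2}\le\varepsilon_{\rm stop}(k)\le Ck^{-1/2}.$$
*The upper bound is achieved by a rotating error that keeps $w$ bounded above for every initial state. If $K=I$, then*
$$\frac1{\max|\gamma|}\le\liminf_{k\to\infty}k\,\varepsilon_{\rm stop}^2\le\limsup_{k\to\infty}k\,\varepsilon_{\rm stop}^2\le\frac2{\max|\gamma|}. \tag{10}$$
*If in addition the curvature never vanishes, then (10) holds for $\varepsilon_{\rm rev}$ with $\min|\gamma|$ in place of $\max|\gamma|$.*

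*Proof.* By (5) and (9), eventually $\dot\psi\ge1-C(\varepsilon+k\varepsilon^2)$ when $\|d\|\le\varepsilon$. This gives the lower bound. Theorem 1 and Lemma 3 give the upper bound.

Now let $K=I$ and $\|d\|\le\varepsilon$, with $k\varepsilon^2=\eta$ fixed. Constants may depend on $\eta$. By (4), (5) and (8), eventually
$$\dot\Psi=1+\tfrac12W\,e\wedge\dot e+O(k^{-1/2}). \tag{11}$$

*Lower bounds.* Let $M=G^{-1}$. Then $\operatorname{tr}M=1+1/\mu$, so $\tfrac12W=\gamma\operatorname{tr}M$. For a constant $\bar\gamma>0$, define
$$\Psi_1=\Psi+\gamma\,e\wedge Me-\bar\gamma\,e\cdot Me=w+O(k^{-1/2}).$$
Put $y=M\dot e/k=-(e+d)$. Differentiating the coefficients of the two quadratic terms contributes $O(|e|^2|\dot w|)=O(k^{-1/2})$. So (1) and (11) give
$$\dot\Psi_1=1+2k(\gamma\,e\wedge y-\bar\gamma\,e\cdot y)+O(k^{-1/2}).$$
Wherever $|\gamma(w)|\le\bar\gamma$, we have $2\gamma\,e\wedge y\ge-\bar\gamma(|e|^2+|y|^2)$. Since $e+y=-d$, it follows that
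$$\dot\Psi_1\ge1-\bar\gamma k|d|^2-O(k^{-1/2}).$$

If $\eta\max|\gamma|<1$, take $\bar\gamma=\max|\gamma|$ to conclude that $w\to+\infty$. If $\eta\min|\gamma|<1$, take $\min|\gamma|<\bar\gamma<1/\eta$. Then $\Psi_1$ increases whenever $w$ lies in a fixed interval or its translates by $L\mathbb Z$. Eventually $w$ cannot cross these intervals backward.

*Upper bounds.* Take the rotating error of amplitude $\varepsilon$ with $\Omega=sk$, where $s=\pm1$. Then $\dot d=skEd$. In the tangent and normal frame of the path, $G=\operatorname{diag}(\mu,1)$. Define $S(w)$ in this frame by
$$S=-\begin{bmatrix}\dfrac{\mu^2}{\mu^2+1}&\dfrac{s\mu}{\mu^2+1}\\[2mm]-s/2&1/2\end{bmatrix},\qquad \det S=\frac{\mu(\mu+1)}{2(\mu^2+1)}.$$
It satisfies $sSE=-G(S+I)$. In fixed coordinates, $z=e-S(w)d$ therefore obeys
$$\dot z=-kGz-\dot w\,S'd.$$
The last term is eventually $O(1)$, so (6) gives $z=O(1/k)$ eventually. Hence $e=Sd+O(1/k)$ and $\dot e=skSEd+O(1)$, which yields $e\wedge\dot e=s\eta\det S+O(k^{-1/2})$. By (11),
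$$\dot\Psi=1+s\eta\,\gamma\,\frac{(\mu+1)^2}{2(\mu^2+1)}+O(k^{-1/2}). \tag{12}$$
The fraction is uniformly larger than $1/2$.

For $\eta=2/\max|\gamma|$ and a suitable $s$, the right-hand side is negative near a maximizer of $|\gamma|$. This blocks forward passage. If $\gamma$ has no zero and $\eta=2/\min|\gamma|$, it is uniformly negative for a suitable $s$, and $w\to-\infty$. ∎

### C. The Reversal Margin

Stopping the robot requires only one curved part of the path. Reversing it requires passing backward through the flattest part as well.

**Theorem 3 (Reversal Margin).** *Consider (2). Suppose every zero of $f'\wedge f''$ has finite order. Let $r$ be the largest order, with $r=0$ if there are no zeros. Then, for large $k$,*
$$ck^{-1/(r+2)}\le\varepsilon_{\rm rev}(k)\le Ck^{-1/(r+2)}.$$
*The upper bound is achieved by a zero-mean periodic error under which $w(t)/t$ has the same negative limit for every initial state.*

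*If instead the path contains a straight segment, then $\inf_{k>0}\varepsilon_{\rm rev}(k)>0$.*

*Proof. Lower bound.* Let $W$ vanish to order $r$ at $w_0$, and put $n=Z(w_0)/|Z(w_0)|$. On a compact interval around $w_0$, write
$$Z=\lambda\,(n+hEn),\qquad 0<\lambda\le\bar\lambda,\qquad h(w_0)=0.$$
Then $W=\lambda^2h'$, so $|h|\le C|w-w_0|^{r+1}$. By (4), the function
$$\Phi=\int_{w_0}^w\frac{ds}{\lambda(s)}+n\cdot e$$
satisfies $\dot\Phi=1/\lambda-h\,En\cdot\dot e$.

Let $\|d\|\le\varepsilon$ with $\varepsilon$ small, and set $R=2C_0\bar\lambda\varepsilon$. Suppose that, once (5) holds, $w$ crosses $[w_0-R,w_0+R]$ backward. During the crossing, $\Phi$ changes by at most $-2R/\bar\lambda+2C_0\varepsilon<0$. However,
$$\dot\Phi\ge1/\bar\lambda-Ck\varepsilon^{r+2},$$
which is positive when $k\varepsilon^{r+2}$ is small. This contradiction applies to every translate of the interval by $L\mathbb Z$, so $w$ is bounded below.

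Inside a straight segment $h\equiv0$. The same argument then works for a fixed small $\varepsilon$ and every $k$.

*Upper bound.* On the space of $(e,w)$, let $Y_j=\partial_{e_j}-Z_j\partial_w$. For any smooth $\varphi(w)$,
$$[Y_1,Y_2]=W\partial_w,\qquad [Y_j,\varphi\,\partial_w]=(\varphi Z_j'-Z_j\varphi')\partial_w.$$
At each point some $Z_j$ is nonzero, and the second bracket then lowers the order of a zero of $\varphi$ by one. So brackets of length at most $r+2$ span everywhere.

We use the following estimate [16]. If brackets of length at most $m$ span everywhere, then nearby points at distance $\delta$ are joined in unit time by a curve tangent to the span of the $Y_j$, with coefficients $O(\delta^{1/m})$. The estimate is uniform on compact sets.

Take $\delta=3/k$. By periodicity, for every $w_0$ we obtain a Lipschitz loop $\xi:[0,1]\to\mathbb R^2$ with
$$\xi(0)=\xi(1)=0,\qquad |\xi'|\le Ck^{-1/(r+2)},$$
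along which $dw/ds=-Z(w)\cdot\xi'$ carries $w_0$ to $w_0-3/k$.

Prescribe $e(t)=\xi(kt)$. In the time $s=kt$, the second equation of (4) reads $dw/ds=1/k-Z(w)\cdot\xi'$. By Gronwall's inequality, the extra term changes the endpoint by at most $2/k$ for large $k$. Thus $w$ decreases by at least $1/k$. The first equation of (4) holds with
$$d=-\xi-A(w)^{-1}\xi'=O(k^{-1/(r+2)}).$$

Start at $(e,w)=(0,0)$ and concatenate such loops until $w\le-L$. Then use $d=0$ until $w=-L$. Repeating the resulting signal periodically gives a solution that loses one lap per period.

If $\bar d$ is the mean of this signal, then $(e+\bar d,w)$ solves (4) with the error $d-\bar d$. That error has zero mean and at most twice the amplitude. Lemma 3 extends the conclusion to all initial states. ∎

**Remark 1.** Three scales of error appear. At order $k^{-1}$, the speed $\dot w$ can become negative for an instant. Net progress survives up to order $k^{-1/2}$. Unlimited backward travel begins at order $k^{-1/(r+2)}$.

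**Remark 2.** Both margins are the same for the normalized field $\chi_k/|\chi_k|$ used in [1]. Along a solution, $|\chi_k|$ is bounded and at least $1$. Normalization therefore only reparametrizes the solution and its error, and preserves $\|d\|$. The reparametrized error does depend on the initial state.

### D. White Noise

The simulations in [1] use band-limited white noise. As its sampling time shrinks, such noise leads to a Stratonovich equation [17]. In (4) we therefore set
$$d\,dt=k^{-1}(\sigma_1\circ dB_1+\sigma_2\circ dB_2), \tag{13}$$
where $B_1,B_2$ are independent standard Brownian motions and $\sigma_1,\sigma_2\in\mathbb R^2$. Assume that $\Sigma=\sigma_1\sigma_1^\top+\sigma_2\sigma_2^\top$ is positive definite. The noise intensity $\Sigma/k^2$ tends to zero as $k$ grows. Define
$$b(w)=1+\frac{W\det A}{2\operatorname{tr}A}\big((A\Sigma)_{12}-(A\Sigma)_{21}\big). \tag{14}$$
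If $b$ has no zero, let $\bar b=L\big/\int_0^L dw/b$. If $b$ takes both signs, let $\bar b=0$.

**Theorem 4 (Mean Speed under White Noise).** *Consider (2) with the noise (13), and suppose $b$ has no zero or takes both signs. For $k\ge1$ and every initial state, almost surely*
$$\limsup_{t\to\infty}\frac1t\int_0^t|e|^2ds\le\frac Ck,\qquad \limsup_{t\to\infty}\Big|\frac{w(t)}t-\bar b\Big|\le\frac C{\sqrt k},$$
*where $C$ depends only on $f$, $K$ and $\Sigma$. Moreover, without any hypothesis on $b$:*

1. *$b\equiv1$ if and only if $K\Sigma$ is a multiple of $I$.*
2. *If $\Sigma=\eta I$ and $K$ is not a multiple of $I$, then $b$ takes both signs for all large $\eta$.*

The proof is in the Appendix. By the second statement, unequal gains allow isotropic noise of vanishing intensity to reduce the mean speed to $O(k^{-1/2})$ on every closed path considered here.

## V. Examples

**The figure eight of [1].** Let
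$$f(w)=\frac{(\cos w,\ \sin w\cos w)}{1+\sin^2w},\qquad K=I.$$
Then $|f'|^2=1/(1+\sin^2w)$ and
$$\gamma=\frac{3\cos w}{2(2+\sin^2w)(3+2\sin^2w)}.$$
The maximum of $|\gamma|$ is $1/4$. It is attained at the tips of the lobes, where $\mu=2$ and the fraction in (12) equals $9/10$. Hence
$$2-o(1)\le\sqrt k\,\varepsilon_{\rm stop}\le\sqrt{40/9}+o(1),\qquad \sqrt{40/9}\approx2.11.$$
The curvature has simple zeros at the crossing point, so $\varepsilon_{\rm rev}$ is of order $k^{-1/3}$.

**A circle under white noise.** Let $f=(\cos w,\sin w)$. Take $K=\operatorname{diag}(5,2)$, which has the gain ratio of the experiment in [1], and
$$\Sigma=\eta\begin{bmatrix}2&-3\\-3&5\end{bmatrix}.$$
Formula (14) becomes
$$b(w)=1-\frac{5\eta\,(1+7\sin^2w)}{2(3+\sin^2w)}.$$
For large $k$, the robot advances if $\eta<1/5$. Its mean speed is $O(k^{-1/2})$ if $1/5<\eta<6/5$. If $\eta>6/5$, it almost surely circulates backward. In all three cases its mean-square distance from the circle is $O(1/k)$.

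## VI. Discussion: Can a Field Wait and Never Be Stopped?

The field (2) is placed in [1] between path following and trajectory tracking. Theorem 1 identifies a cost on the path following side. A trajectory tracker never waits and never loses progress. A field that waits everywhere can be stopped by errors that vanish as the gain grows.

By the same theorem, a better order of margin requires $W\equiv0$. The direction of $Z$ must then be locally constant wherever $Z\ne0$. This suggests projecting the vector $Z$ of (2) onto a fixed unit vector $n$. Put $\lambda=n\cdot f'/(1+|f'|^2)$ and
$$\tilde\chi_k(x,w)=\big(1+k\lambda(w)\,n\cdot e\big)\begin{bmatrix}f'(w)\\1\end{bmatrix}-k\begin{bmatrix}e\\0\end{bmatrix}. \tag{15}$$

**Theorem 5 (Progress under Every Bounded Error).** *For every $k>0$, the field (15) has no singular points, and $\dot e=-ke$ along its integral curves. It waits wherever $n\cdot f'\neq0$. For almost every $n$, this excludes only finitely many points per lap.*

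*Let $\Lambda=\max|\lambda'|$. For every bounded sensor error and every initial state, $\limsup_{t\to\infty}|e|\le\|d\|$ and*
$$\exp(-\Lambda\|d\|)\le\liminf_{t\to\infty}\frac{w(t)}t\le\limsup_{t\to\infty}\frac{w(t)}t\le\exp(\Lambda\|d\|).$$

*Proof.* With the sensor error, the motion is
$$\dot e=-k(e+d),\qquad \dot w=1-\lambda(w)\,n\cdot\dot e.$$
This proves the claims about $e$. It also excludes singular points, because $\dot e=0$ implies $\dot w=1$.

Let $\varphi_s$ be the flow of $dw/ds=\lambda(w)$, and set $\Theta=\varphi_{n\cdot e}(w)$. Since $\lambda(\varphi_s(w))=\lambda(w)\,\partial_w\varphi_s(w)$, the terms containing $\dot e$ cancel, and
$$\dot\Theta=\partial_w\varphi_s(w)\big|_{s=n\cdot e}.$$
The variational equation places this value between $\exp(-\Lambda|e|)$ and $\exp(\Lambda|e|)$. As $\Theta-w$ is bounded, the speed bounds follow.

The same cancellation shows that $\Theta$ is constant along the converging term. It is therefore the phase of Lemma 1, and $Z=\lambda n$. Thus $Z\cdot f'=(n\cdot f')^2/(1+|f'|^2)$. By Sard's theorem, almost every direction is tangent to the path at only finitely many points per lap. ∎

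## VII. Conclusion and Future Work

Under sensor errors, a singularity-free field can keep a robot near a closed path while the robot stops advancing or travels backward. For the field of [1] at large gain, we found the order of the stopping margin, the order of the reversal margin when the curvature has only zeros of finite order, and the drift under white noise. The stopping law holds for all fields that satisfy Assumptions 1 and 2 and wait everywhere. The field (15) avoids it by not waiting at finitely many points.

These results concern a robot that realizes the commanded velocity. The heading loop of a unicycle filters the error and needs a separate analysis. The exact constants in Theorems 2 and 3 also remain open.

## Appendix: Proof of Theorem 4

We use a perturbed test function in the sense of [18]. For a vector $v$, which may depend on the state, let $Y_v=v\cdot\nabla_e-(Z\cdot v)\partial_w$. The generator of (4) with (13) is
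$$\mathcal L=\partial_w-kY_{Ae}+\tfrac12\big(Y_{v_1}^2+Y_{v_2}^2\big),\qquad v_i=A(w)\sigma_i.$$
The coefficients are smooth and grow at most linearly, so solutions do not explode.

*Moments.* Put $y=k|e|_K^2$. For each integer $j\ge1$,
$$\mathcal Ly^j\le-2jak\,y^j+C_j\big(ky^{j-1}+k^{1/2}y^{j-1/2}\big)\le k(C_j'-ay^j).$$
All moments of $y$ are therefore bounded in time.

If $N_t$ is an Itô integral whose integrand is bounded by a polynomial in $y$, then $\mathbb E N_t^2$ grows at most linearly. Doob's inequality on the intervals $[0,2^m]$ and the Borel–Cantelli lemma give $N_t/t\to0$ almost surely. Itô's formula for $y^2$ now shows that, almost surely,
$$\limsup_{t\to\infty}\frac1t\int_0^ty^2\,ds\le C,\qquad \frac{y(t)}t\to0. \tag{16}$$
This proves the bound on $e$.

*Drift.* Let $\beta=W/(2\operatorname{tr}A)$ and $\Psi_2=\Psi-\beta\,e\wedge Ae$. Lemma 2 and (1) give
$$Y_v\Psi_2=2\beta\,Ae\wedge v+Q_2(w,e)\,Z\cdot v,$$
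where $Q_2$ is a quadratic form in $e$ with smooth periodic coefficients. Consequently $Y_{Ae}\Psi_2=O(|e|^3)$ and
$$\tfrac12Y_{v_i}^2\Psi_2=\beta\,Av_i\wedge v_i+O(|e|+|e|^2).$$
Also,
$$\sum_iAv_i\wedge v_i=\det A\sum_iA\sigma_i\wedge\sigma_i=\det A\,\big((A\Sigma)_{12}-(A\Sigma)_{21}\big).$$
Hence $\mathcal L\Psi_2=b(w)+O(|e|+|e|^2+k|e|^3)$. Both $\Psi_2-w$ and $Y_{v_i}\Psi_2$ are $O(|e|+|e|^2)$.

Let $h$ be smooth and $L$-periodic, with mean $\bar h$ and primitive $H$. The chain rule gives
$$\big|\mathcal L\,H(\Psi_2)-h(w)b(w)\big|\le C_hk^{-1/2}(1+y^2).$$
Since $H(s)-\bar hs$ is bounded, Itô's formula and (16) imply, almost surely,
$$\limsup_{t\to\infty}\Big|\bar h\,\frac{w(t)}t-\frac1t\int_0^th(w)b(w)\,ds\Big|\le C_h'k^{-1/2}.$$
If $b$ has no zero, take $h=1/b$. If $b$ takes both signs, take $h\ge0$ of mean one, supported first in $\{b<0\}$ and then in $\{b>0\}$. These two choices give the upper and lower bounds on $w(t)/t$.

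*Statement 1.* With $P=K\Sigma$,
$$(A\Sigma)_{12}-(A\Sigma)_{21}=P_{12}-P_{21}+f'\wedge P^\top f'. \tag{17}$$
This vanishes if $P$ is a multiple of $I$.

Conversely, $b\equiv1$ makes (17) vanish on the closure of $\{W\ne0\}$. A closed path has tangent lines in all directions. By Sard's theorem and compactness, every direction occurs at a point of that closure. The matrix $P^\top=\Sigma K$ is a product of symmetric positive definite matrices, so it has a real eigenvector. Evaluating (17) in that direction gives $P_{12}=P_{21}$. Then (17) makes every direction an eigendirection of $P^\top$, so $P$ is a multiple of $I$.

*Statement 2.* Rotate the coordinates so that $K$ is diagonal. Then (17) equals $\eta(K_{22}-K_{11})f_1'f_2'$. If $\alpha$ is the tangent angle, $Wf_1'f_2'$ is a positive function times $(\sin^2\alpha)'$. The function $\sin^2\alpha$ is periodic and nonconstant, so its derivative takes both signs. By (14), so does $b$ for large $\eta$. ∎
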